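# Nested local polynomials: pointwise minimax risk over Hölder balls, up to a constant, for every design in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial smoothers are valued because they adjust to the design. In two or more dimensions they do not adjust to every design. For Hölder smoothness $s>1$ and any bound on the degree, we give designs on which every local polynomial estimator, with weights not depending on the responses, misses the pointwise minimax risk by a power of the sample size.

We propose a linear smoother built from polynomial fits on nested cubes. Suppose that the Hölder ball and bounds on the error variances are known. For every $s>0$, every design in $\mathbb R^d$ and every point, its maximum mean squared error is at most $C(s,d)$ times the minimax risk for that design and that point. The same holds for derivatives of order less than $s$. The constant is not explicit. If the variance bounds are at least a fixed power of $1/n$, the smoother needs $O(n\log^5n)$ arithmetic operations once and $O(\log^3n)$ for each point. The matching lower bound comes from combining a reweighting argument with Fefferman's finiteness principle. We also show that the minimax risk is attained, up to a constant, by an average of rules that each use a bounded number of observations.

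## 1 Introduction

Consider the regression model
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $x_1,\dots,x_n$ are arbitrary points of $\mathbb R^d$ and the errors have variances at most $\sigma_i^2$. Let $s>0$, $q=\lceil s\rceil-1$ and $\alpha=s-q$. Put
$$\|F\|=\max\Big\{\max_{|\nu|\le q}\sup_y|\partial^\nu F(y)|,\ \max_{|\nu|=q}\sup_{y\ne z}\frac{|\partial^\nu F(y)-\partial^\nu F(z)|}{|y-z|^\alpha}\Big\},\qquad \mathcal F=\{m:\|m\|\le1\}.$$
We wish to estimate $\theta(m)=\partial^\beta m(x)$, where $|\beta|\le q$. The main case is $\theta(m)=m(x)$. The benchmark is the minimax risk for the design at hand,
$$R(x)=\inf_{T}\sup_{m\in\mathcal F}E\{T-\theta(m)\}^2,\tag{1.2}$$
computed over all estimators under independent $N(0,\sigma_i^2)$ errors. Three kinds of method are available.

1. **Local polynomials** (Stone (1977), Fan (1993)). A polynomial of degree at most $p$ is fitted by least squares with weights $K_i\ge0$, possibly with a ridge penalty. The estimate has the form
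$$\sum_iK_iP(x_i)Y_i,\qquad K_i\ge0,\quad \deg P\le p.\tag{1.3}$$

2. **Minimax linear estimators** (Sacks and Ylvisaker (1978), Donoho (1994)). The weights minimize the maximum risk over $\mathcal F$. They come within a factor $1.25$ of $R(x)$ for every design. They are defined by a convex program that involves the whole design and is solved again for each $x$.

3. **Smooth interpolation** (Fefferman and Klartag (2009)). For integer smoothness, a function of nearly least norm is fitted within given tolerances, at a cost of $O(n\log n)$ once and $O(\log n)$ for each point. Any design is allowed. The guarantee concerns bounded errors and gives no credit for averaging noise.

Fan (1993) showed that the local linear smoother has asymptotic minimax efficiency at least 89.6% when $d=1$, $s=2$ and the design density is regular and positive at $x$. He argued that sensitivity to the shape of the design density is a defect of particular estimators. This raises the question of whether one explicit smoother can be efficient for *all* designs.

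For $d\ge2$ and $s>1$, no local polynomial estimator of bounded degree can. The reason is that information about a slope may be spread over many small clusters of points. To use it one must compare observations within each cluster. The weights then change sign inside every cluster, which (1.3) does not permit.

Our purpose is to give a smoother that succeeds. It is a penalized least squares fit of polynomials on nested cubes, with penalties computed from the design by a short iteration. Its risk is at most a constant multiple of $R(x)$ at every point, in every dimension, for every smoothness and every sample size. There is no condition on the design. The whole regression surface is obtained in nearly linear time, together with the order of magnitude of $R(x)$. The price is a constant that depends on $s$ and $d$ and may be very large.

Section 2 defines the smoother, and Section 3 gives its risk and its cost. Section 4 contains the minimax theory. Section 5 discusses limitations and earlier work. Proofs are in Section 6.

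## 2 Nested local polynomials

Let $\mathcal P$ be the space of polynomials of degree at most $q$, and let $D$ be its dimension. Let $k=k(s,d)$ be the integer in Lemma 1 below. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $s$ and $d$. Write
$$\|h\|_n^2=\sum_i\sigma_i^{-2}h(x_i)^2,\qquad W=\sum_i\sigma_i^{-2}.$$
Fix an odd integer $M>dk(k+1)/2$. Let $J$ be the least integer with $4^{J\alpha}\ge1+W$, and put
$$\gamma=\{4(2D+3)(k+1)(J+1)\}^{-1}.$$

We use $M$ grids. Grid $\kappa\in\{0,\dots,M-1\}$ consists of the cubes
$$(\kappa/M)(1,\dots,1)+2^{-j}\big(a+[0,1)^d\big),\qquad a\in\mathbb Z^d,\quad 0\le j\le J.$$
We call $j$ the level of the cube. A cube is *occupied* if it contains a design point. For a cube $Q$ with side $\delta_Q$ and centre $c_Q$, define a Euclidean norm on $\mathcal P$ by
$$|P|_Q^2=\sum_{|\nu|\le q}\big\{\delta_Q^{|\nu|-s}\,\partial^\nu P(c_Q)\big\}^2 .$$

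Fix a grid. A *field* $u$ assigns a polynomial $u_Q\in\mathcal P$ to each cube, with finitely many of them nonzero. We regard $u_Q$ as a correction to the polynomial that $Q$ inherits from its parent, and put
$$f_u(y)=\sum_{Q\ni y}u_Q(y),\qquad \theta(u)=\sum_{Q\ni x}\partial^\beta u_Q(x).$$
Let $Q_0\supset\dots\supset Q_J$ be the cubes that contain $x$. Let $\mathcal T$ consist of these cubes and all occupied cubes inside $Q_0$. Given penalties $\lambda_Q>0$ for $Q\in\mathcal T$, let $\hat u$ minimize
$$\sum_i\sigma_i^{-2}\{Y_i-f_u(x_i)\}^2+\sum_{Q\in\mathcal T}\lambda_Q|u_Q|_Q^2\tag{2.1}$$
over fields that vanish outside $\mathcal T$. The estimate is $\hat\theta_\lambda=\theta(\hat u)$. We associate with it
$$\mathcal E_\lambda(u)=\|f_u\|_n^2+\sum_{Q\in\mathcal T}\lambda_Q|u_Q|_Q^2,\qquad V(\lambda)=\max_{u\ne0}\frac{\theta(u)^2}{\mathcal E_\lambda(u)},\tag{2.2}$$
where the maximum is over the same fields.

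An ordinary local polynomial fit is a limiting case: the penalty is zero on one $Q_j$ and infinite on all smaller cubes inside it. Other penalties allow a small cluster to contribute its slope while keeping its own intercept.

The penalties are chosen by two applications of one procedure.

**Reweighting.** Suppose that we have $N$ items, and a rule that gives each item a score $g_Q(\pi)\ge0$ for every positive probability vector $\pi$ on the items. Start from the uniform vector $\pi^1$ and put
$$\pi_Q^{t+1}\ \propto\ \pi_Q^t\{1+\gamma g_Q(\pi^t)\}.\tag{2.3}$$
The *rounds* are $t=1,\dots,T$, where $T=\lceil\gamma^{-1}\log_2(2N)\rceil$.

**Step 1 (done once).** Let $\mathcal M$ consist of $1,\frac12,\frac14,\dots$, down to the first term that is at most $1/(2^dJ)$. For each grid, each occupied cube $B$ and each $\mu\in\mathcal M$, take as items the set $\mathcal T_B$ of occupied cubes contained in $B$, including $B$ itself. For $P\in\mathcal P$ put
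$$I_\pi(P)=\min_u\Big[\sum_{x_i\in B}\sigma_i^{-2}\{P(x_i)+f_u(x_i)\}^2+\mu\sum_{Q\in\mathcal T_B}\pi_Q|u_Q|_Q^2\Big],\tag{2.4}$$
where $u$ vanishes outside $\mathcal T_B$.

This is a nonnegative quadratic form in $P$. The minimizer $u^\pi(P)$ is linear in $P$ and vanishes on the kernel of $I_\pi$. Let $e_1,\dots,e_r$ be an $I_\pi$-orthonormal basis of a complement of that kernel. Use the scores
$$g_Q(\pi)=\mu\sum_{a\le r}|u_Q^\pi(e_a)|_Q^2.$$
Run (2.3). Let $\pi^{B,\mu}$ be the average of $\pi^1,\dots,\pi^T$, and let $I^{B,\mu}$ be the form (2.4) at this average.

**Step 2 (done for each $x$).** In each grid, call $B$ a *side cube* of level $j\ge1$ if it is an occupied child of $Q_{j-1}$ other than $Q_j$. The items are $Q_0,\dots,Q_J$ and the side cubes. Given $\pi$, let $\mu_B$ be the least element of $\mathcal M$ with $\mu_B\ge\pi_B$. Define penalties on $\mathcal T$ by
$$\lambda_{Q_j}=\pi_{Q_j},\qquad \lambda_Q=\mu_B\,\pi_Q^{B,\mu_B}\quad(Q\in\mathcal T_B).\tag{2.5}$$
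There are at most $2^dJ$ side cubes, and $\mu_B\le2\pi_B+1/(2^dJ)$. Hence $\sum_Q\lambda_Q\le3$.

Let $v$ maximize $\theta(v)$ subject to $\mathcal E_\lambda(v)=1$, and put $P_j=v_{Q_0}+\dots+v_{Q_j}$. Use the scores
$$g_{Q_j}=|v_{Q_j}|^2_{Q_j},\qquad g_B=I^{B,\mu_B}(P_{j-1})/\mu_B\quad(B\text{ of level }j),\tag{2.6}$$
and run (2.3).

Among all grids and all rounds of Step 2, select the penalties with the smallest $V(\lambda)$. Call that value $V(x)$, and call the corresponding estimate $\hat\theta(x)$. This is the proposed smoother. The responses play no part in the selection, so $\hat\theta(x)$ is linear in $Y$.

## 3 Finite sample properties

The assumptions are as follows.

**Condition 1.**

i. The regression function belongs to $\mathcal F$.

ii. The errors are uncorrelated, with $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\sigma_i^2$. The numbers $\sigma_i>0$ are known.

**Theorem 1.** *Under Condition 1, for any grid and any positive penalties,*
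$$E\{\hat\theta_\lambda-\theta(m)\}^2\le C_0\Big(1+\sum_Q\lambda_Q\Big)V(\lambda),$$
*where $C_0$ depends only on $s$ and $d$. In particular, the mean squared error of $\hat\theta(x)$ is at most $4C_0V(x)$.*

We count arithmetic operations on real numbers, comparisons and integer parts at unit cost. Put $\ell=\log(2+n+W)$.

**Theorem 2.** *After at most $Cn\ell^5$ operations of preparation, $\hat\theta(x)$ and $V(x)$ can be computed for any $x$ and $\beta$ in at most $C\ell^3$ operations.*

**Remark 1.** The unit ball is only a normalization. Suppose that the Hölder constant is $L$ and that $|\partial^\nu m|\le L\rho^{s-|\nu|}$ for $|\nu|\le q$. Then $y\mapsto m(\rho y)/(L\rho^s)$ belongs to $\mathcal F$. So $L$ and $\rho$ affect none of our constants, and they enter the cost only through $\ell$.

**Remark 2.** The constant $C_0$ comes from Taylor's formula alone. By Markov's inequality, the interval $\hat\theta(x)\pm\{4C_0V(x)/\eta\}^{1/2}$ has coverage at least $1-\eta$ under Condition 1.

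## 4 Minimax theory

### 4.1 Efficiency for every design

The following is our main result.

**Theorem 3.** *For every $s>0$ and $d\ge1$ there is a constant $C$ such that $V(x)\le CR(x)$ for all $n$, all designs, all $\sigma_i>0$, all $x\in\mathbb R^d$ and all $|\beta|\le q$. Consequently, under Condition 1,*
$$E\{\hat\theta(x)-\theta(m)\}^2\le4C_0C\,R(x),\qquad\text{and}\qquad C^{-1}V(x)\le R(x)\le4C_0V(x).$$

The design may be singular, clustered at many scales, or far from $x$. The theorem covers interpolation, boundary estimation and extrapolation together.

### 4.2 Modulus of continuity and a finiteness principle

Define the modulus
$$\omega(x)=\sup\{\theta(F):\|F\|\le1,\ \|F\|_n\le1\}.$$
For a function $F$ in this set, let $p_\pm$ be the densities of the data under $m=\pm F$ with normal errors. The average risk of any estimator at these two functions is at least
$$\theta(F)^2\int\min(p_+,p_-)=2\Phi(-\|F\|_n)\,\theta(F)^2.$$
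Hence
$$R(x)\ge0.3\,\omega(x)^2.\tag{4.1}$$

To bound $\omega(x)$ from below we must produce a smooth function that is small at the design points. We use one external result. Write $\mathcal J_xF$ for the Taylor polynomial of degree $q$ at $x$.

**Theorem A** (Fefferman (2005b)). *There are $k_0$ and $A\ge1$, depending only on $s$ and $d$, with the following property. Let $E\subset\mathbb R^d$ be finite, $\tau:E\to[0,\infty)$, $x\in\mathbb R^d$ and $P\in\mathcal P$. Suppose that for each $S\subset E$ with at most $k_0$ points there is $F_S$ with $\|F_S\|\le1$, $\mathcal J_xF_S=P$ and $|F_S|\le\tau$ on $S$. Then there is $F$ with $\|F\|\le A$, $\mathcal J_xF=P$ and $|F|\le A\tau$ on $E$.*

This is the generalized sharp Whitney theorem for $C^{q,\alpha}(\mathbb R^d)$. The Whitney convex sets are $\{0\}$ at $x$ and $\{P':|P'(y)|\le\tau(y)\}$ at $y\ne x$.

**Lemma 1.** *Let $k=(D+1)k_0$ and $a\in\mathbb R$. Suppose that for each $S\subset E$ with at most $k$ points there is $F_S$ with $\|F_S\|\le1$, $\theta(F_S)=a$ and $|F_S|\le\tau$ on $S$. Then there is $F$ with $\|F\|\le A$, $\theta(F)=a$ and $|F|\le A\tau$ on $E$.*

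Indeed, for $|S|\le k_0$ consider the convex sets
$$\{\mathcal J_xF:\|F\|\le1,\ \theta(F)=a,\ |F|\le\tau\text{ on }S\}\subset\mathcal P.$$
Any $D+1$ of them intersect, by hypothesis. By Helly's theorem they have a common element $P$, and Theorem A applies to it.

Lemma 1 has a statistical counterpart. Although a good estimator may have to use all the data, its bias can be controlled $k$ observations at a time.

**Theorem 4.** *For every design and every $x$ there is a random vector $w\in\mathbb R^n$ that takes finitely many values, each with at most $k$ nonzero coordinates, such that*
$$\sup_{m\in\mathcal F}\Big\{\sum_iw_im(x_i)-\theta(m)\Big\}^2\le CR(x)\ \text{ always},\qquad \sum_i\sigma_i^2(E|w_i|)^2\le CR(x).$$
*Hence, under Condition 1, the averaged rule $\sum_i(Ew_i)Y_i$ has mean squared error at most $2CR(x)$.*

### 4.3 Heuristics of the $k$-point subproblems

The hardest one-dimensional subproblem is spanned by a function that attains $\omega(x)$. The smoother never computes this function. Instead, each round produces a field $v$ with $\theta(v)^2\ge V(x)$ and $\|f_v\|_n\le1$. Two things keep $f_v$ from being a smooth function. It jumps across the faces of cubes, and some of its corrections $v_Q$ are too large.

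Neither obstacle matters for a fixed set of $k$ points. One of the $M$ grids does not separate close points of the set at too coarse a level. Also, the penalty on a cube rises whenever its correction is large, so this can happen in only a small fraction of the rounds. Thus some grid and some round serve the given points. The choice changes with the points, and Lemma 1 says that this does no harm.

### 4.4 Inefficiency of local polynomials

**Theorem 5.** *Let $d\ge2$, $s>1$, $p\ge1$ and $\beta=0$, and let the errors be independent $N(0,1)$. Put*
$$b=\min(s-1,1),\qquad \eta=\{1+(2+1/b)(p^2+p+s)\}^{-1}.$$
*There is $c=c(s,d,p)>0$ such that, for infinitely many $n$, there are $n$ distinct design points and a point $x$ with the following property. Every estimator (1.3), with nonrandom $K_i\ge0$ and a nonrandom polynomial $P$ of degree at most $p$, has maximum risk over $\mathcal F$ at least $c\,n^\eta R(x)$.*

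The kernel, the bandwidth matrix and the ridge penalty may all be chosen with full knowledge of the design. For the local linear smoother with $s=2$, the loss is at least of order $n^{1/13}$. We have not tried to optimize the exponent.

## 5 Discussion

### 5.1 Scope of the results

The constant in Theorem 3 contains Fefferman's constant $A$, and the number of grids depends on $k_0$. We claim no useful numerical efficiency. In particular we do not improve on the factor $1.25$ of the minimax linear estimator. What is new is that a constant factor is attained for all designs by explicit least squares fits, at polylogarithmic cost for each point. Whether the factor $1.25+\epsilon$ can be had at such a cost is left open.

The smoothness and the variance bounds are taken as known. Theorem 2 counts exact arithmetic operations and does not address rounding. Theorem 5 does not cover bandwidths chosen from the responses. For a random design, Theorem 3 applies conditionally on the covariates, whatever their distribution. The benchmark is then the conditional minimax risk.

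### 5.2 Relation to other work

Fan's theory was carried to several dimensions, for regular designs, by Ruppert and Wand (1994) among others. Irregular designs have been treated under structural assumptions. Gaïffas (2005) considers regularly varying densities on the line. Bickel and Li (2007) consider designs on a manifold. Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz functions on an interval under a doubling condition.

For density estimation on a cusp, Bertin and Klutchnikoff (2026) show that scalar bandwidths can fail and that anisotropic bandwidths repair the failure. Their smoothness condition is imposed at the target point only. Theorem 5 shows that, for regression over a Hölder ball, no choice of neighbourhood or kernel is enough.

The link between the modulus and the minimax risk is due to Donoho and Liu (1991) and Donoho (1994). Armstrong and Kolesár (2018) and Imbens and Wager (2019) use the resulting convex programs for given designs. For a Hilbert ball, a fixed quadratic penalty is suitable; see Mou, Ding, Wainwright and Bartlett (2023) for random designs. In (2.1) a quadratic penalty is adapted to the design and the point so that it can stand in for the Hölder constraint.

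The finiteness principle goes back to Brudnyi and Shvartsman (1994) and was proved in general by Fefferman (2005a, b). The closest algorithmic result is that of Fefferman and Klartag (2009). Theorems 2 and 3 give a pointwise analogue of it for random errors.

Several of our tools are borrowed. Shifted grids are used as in Chan (1998). Elimination on a tree is the multiscale Kalman filter of Chou, Willsky and Benveniste (1994). Rule (2.3) is a multiplicative weights update (Arora, Hazan and Kale (2012)), and Christiano et al. (2011) combined such updates with weighted least squares. The observation that a small set of constraints is violated in few rounds underlies the algorithm of Clarkson (1995). The duality in the proof of Theorem 4 is that of the modulus of a family of measures (Fuglede (1957)).

## 6 Proof

### 6.1 Proof of Theorems 1 and 2

Write $V=V(\lambda)$ and $\Lambda=\sum_Q\lambda_Q$. Let $\mathcal E(\cdot,\cdot)$ be the inner product associated with $\mathcal E_\lambda$, and let $h$ be the field with $\mathcal E(h,u)=\theta(u)$ for all $u$. Then $\mathcal E_\lambda(h)=V$. The normal equations of (2.1) give
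$$\hat\theta_\lambda=\mathcal E(h,\hat u)=\sum_i\sigma_i^{-2}f_h(x_i)Y_i .$$

For $m\in\mathcal F$, let $u_Q^*$ be the Taylor polynomial of $m$ at $c_Q$ minus the Taylor polynomial at the centre of the parent of $Q$. Nothing is subtracted for $Q_0$. Put $r_0=\theta(m)-\theta(u^*)$, and $r_i=m(x_i)-f_{u^*}(x_i)$ for $x_i\in Q_0$. Taylor's formula gives
$$|u^*_Q|_Q\le C,\qquad |r_0|,\ |r_i|\le C2^{-J\alpha}\le C(1+W)^{-1/2}.$$
Since $\theta(u^*)=\mathcal E(h,u^*)$,
$$\hat\theta_\lambda-\theta(m)=\sum_{x_i\in Q_0}\sigma_i^{-2}f_h(x_i)(\varepsilon_i+r_i)-\sum_Q\lambda_Q\langle h_Q,u^*_Q\rangle_Q-r_0 .$$
The variance is at most $\|f_h\|_n^2\le V$. By the Cauchy–Schwarz inequality, the absolute bias is at most $C\sqrt V+C\sqrt{\Lambda V}+|r_0|$.

Finally, insert in (2.2) the field whose only nonzero component is $u_{Q_0}(y)=(y-x)^\beta/\beta!$. This gives $V\ge c/(W+\Lambda)$, so $r_0^2\le C(1+\Lambda)V$. Theorem 1 follows.

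For Theorem 2, note that $J\le C\ell$. Each grid has at most $n(J+1)$ occupied cubes, and they can be listed and sorted in $Cn\ell^2$ operations.

All the minimizations are done by elimination on the tree. For a cube $Q$ of level $J$, let $\Psi_Q(P)$ be the weighted sum of squares in $Q$ when the polynomial there is $P$. For other cubes, let $\Psi_Q$ be the sum of the functions $\Psi^*_{Q'}$ over the children $Q'$, where
$$\Psi^*_{Q'}(P)=\min_{U\in\mathcal P}\{\Psi_{Q'}(P+U)+\lambda_{Q'}|U|_{Q'}^2\}.$$
These are quadratic functions of $D$ variables, so each cube costs $O(1)$ operations. A pass back down the tree gives every minimizing $u_Q$ as an affine function of $P$. The scores need no square roots, since an orthogonal basis suffices.

Thus a round of Step 1 costs $C|\mathcal T_B|$ operations. We have $\sum_B|\mathcal T_B|\le n(J+1)^2$, $|\mathcal M|\le C\ell$ and $T\le C\ell^2$. The total is at most $Cn\ell^5$. For each $(B,\mu)$, store $\Psi_B^*$ for the penalties $\mu\pi^{B,\mu}$ and the actual responses. Its quadratic part is $I^{B,\mu}$. Store also $\Psi_Q$ for the occupied cubes of level $J$.

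In Step 2, the cubes $Q_j$ and the side cubes are located in $C\ell^2$ operations. With the stored functions, only $u_{Q_0},\dots,u_{Q_J}$ remain to be eliminated. Maximizing $2\theta(u)-\mathcal E_\lambda(u)$ in this way gives $V(\lambda)$ and the scores (2.6). There are at most $C\ell\log(2\ell)$ rounds. Each costs at most $C\ell\log(2\ell)$ operations, including the search for the $\mu_B$. One further elimination gives $\hat\theta(x)$. ∎

### 6.2 Proof of Theorem 3

We need three lemmas.

**Lemma 2.** *Suppose that $\sum_Q\pi^t_Qg_Q(\pi^t)\le D$ in every round of (2.3). Let $t$ be uniform on $\{1,\dots,T\}$. Then for each item $Q$ and each $z>0$,*
$$\Pr\{g_Q(\pi^t)>z\}\le(D+1)(z^{-1}+\gamma).$$

*Proof.* Each normalizing factor in (2.3) is at most $1+\gamma D$. Since $\pi_Q^1=1/N$ and $\pi_Q^{T+1}\le1$,
$$\sum_{t\le T}\log\{1+\gamma g_Q(\pi^t)\}\le\log N+T\gamma D\le T\gamma(D+1).$$
Each round with $g_Q>z$ contributes at least $\log(1+\gamma z)\ge\gamma z/(1+\gamma z)$ to the left side. ∎

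The hypothesis of Lemma 2 holds in Step 1. There, (2.4) and the Cauchy–Schwarz inequality give
$$\sum_Q\pi_Qg_Q\le\sum_{a\le r}I_\pi(e_a)\le D,\qquad \mu|u^\pi_Q(P)|_Q^2\le g_Q(\pi)\,I_\pi(P).\tag{6.1}$$

It also holds in Step 2. The functional $\theta$ involves only the cubes $Q_j$. So the other components of $v$ minimize $\mathcal E_\lambda$ given $v_{Q_0},\dots,v_{Q_J}$. Therefore
$$1=\sum_j\pi_{Q_j}|v_{Q_j}|_{Q_j}^2+\sum_{j\ge1}\ \sum_{B\text{ of level }j}I^{B,\mu_B}(P_{j-1})+\sum_{x_i\in Q_J}\sigma_i^{-2}P_J(x_i)^2,\tag{6.2}$$
where $B$ runs over side cubes. As $\pi_B\le\mu_B$, this gives $\sum\pi g\le1$.

Say that a grid *respects* a finite set $Z$ if, for every $j\le J$, any two points of $Z$ at sup-norm distance less than $2^{-j}/M$ lie in the same cube of level $j$.

**Lemma 3.** *Every set of at most $k+1$ points is respected by one of the $M$ grids.*

*Proof.* Fix a pair of points. Let $j\le J$ be the largest level at which their distance is less than $2^{-j}/M$. If there is no such level, the pair imposes no condition. Since the cubes are nested, it is enough that the pair share a cube of level $j$.

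In each coordinate, the faces of level $j$ in grid $\kappa$ lie at $\kappa/M+2^{-j}\mathbb Z$. Because $M$ is odd, these $M$ sets are disjoint subsets of $(2^{-j}/M)\mathbb Z$. So at most one grid separates the pair in a given coordinate. All pairs together exclude at most $dk(k+1)/2<M$ grids. ∎

Let $Z$ have at most $k+1$ points. Group the cubes that meet $Z$ according to their trace $Q\cap Z$. Each group is a chain of nested cubes at consecutive levels. Any two traces are nested or disjoint, so there are at most $2k+1$ chains. Let $i(Q)\ge0$ be the number of levels by which $Q$ lies below the largest cube of its chain.

**Lemma 4.** *Suppose that the grid respects $Z$, and that $|u_Q|_Q\le L\,2^{\alpha i(Q)/2}$ for every cube that meets $Z$. Then there is a function $F$ with $\|F\|\le CL$ that coincides with the polynomial $\sum_{Q\ni y}u_Q$ in a neighbourhood of each $y\in Z$.*

*Proof.* Consider a chain with trace $Z'$ whose largest cube has side $\delta\le1$. The sup-norm distance from $Z'$ to $Z\setminus Z'$ is at least $\delta/M$. Mollifying an indicator function gives a smooth $\chi$ with these properties:

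- it equals one near $Z'$ and zero near $Z\setminus Z'$;
- it is supported within sup-norm distance $\delta$ of $Z'$;
- $|\partial^\nu\chi|\le C\delta^{-|\nu|}$ for $|\nu|\le q+1$.

For $Q$ in the chain, expand $u_Q$ about $c_Q$. On the support of $\chi$, and for $|\nu|\le q$,
$$|\partial^\nu u_Q|\le C|u_Q|_Q\sum_{e=|\nu|}^q\delta_Q^{s-e}\delta^{e-|\nu|}\le C|u_Q|_Q\,2^{-\alpha i(Q)}\delta^{s-|\nu|}.$$
Here we used $\delta_Q=2^{-i(Q)}\delta$ and $s-e\ge\alpha$.

Let $U$ be the sum of the $u_Q$ over the chain. Summing the geometric series and using Leibniz's rule gives $|\partial^\nu(\chi U)|\le CL\delta^{s-|\nu|}$ for $|\nu|\le q+1$. A derivative of order $q$ therefore changes between $y$ and $z$ by at most
$$CL\min(\delta^\alpha,\ \delta^{\alpha-1}|y-z|)\le CL|y-z|^\alpha.$$
So $\|\chi U\|\le CL$. Let $F$ be the sum of the functions $\chi U$ over all chains. ∎

We now prove the theorem. Put $a=V(x)^{1/2}$.

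*A random field for each grid.* Fix a grid. Choose a round $t$ of Step 2 uniformly at random. Let $\lambda$, $v$, $\mu_B$ and the scores $g^t$ be those of that round. Put $\rho=a/V(\lambda)^{1/2}$, so that $\rho\le1$, and set $u_{Q_j}=\rho v_{Q_j}$.

For each side cube $B$, of level $j$ say, choose uniformly a round of the run of Step 1 for $(B,\mu_B)$. Let $\pi'$ be its probability vector. On $\mathcal T_B$ set $u=u^{\pi'}(\rho P_{j-1})$. Outside $\mathcal T$ set $u=0$. By construction,
$$\theta(u)=a\quad\text{always}.\tag{6.3}$$

The quantity $I_\pi(P)$ is a minimum of affine functions of $\pi$, and so it is concave in $\pi$. Thus
$$E\{I_{\pi'}(P_{j-1})\mid t\}\le I^{B,\mu_B}(P_{j-1}).\tag{6.4}$$
The contribution of $B$ to $\|f_u\|_n^2$ is at most $I_{\pi'}(P_{j-1})$. The side cubes and $Q_J$ partition the design points in $Q_0$, and $f_u$ vanishes outside $Q_0$. By (6.2) and (6.4),
$$E\|f_u\|_n^2\le1.\tag{6.5}$$

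Next we bound the corrections. For the cubes $Q_j$ we have $|u_{Q_j}|^2_{Q_j}\le g^t_{Q_j}$. For $Q\in\mathcal T_B$, (6.1) and (2.6) give
$$|u_Q|_Q^2\le g_Q(\pi')\cdot\xi\cdot g_B^t,\qquad \xi=\frac{I_{\pi'}(P_{j-1})}{I^{B,\mu_B}(P_{j-1})}.$$
If the denominator vanishes, so does the numerator by (6.4), and we put $\xi=0$.

Apply Lemma 2 to the first factor conditionally on $t$. Apply Markov's inequality and (6.4) to the second factor, and Lemma 2 to the third. For every cube $Q$ and every $z\ge1$ this yields
$$\Pr\{|u_Q|_Q^2>z^3\}\le(2D+3)(z^{-1}+\gamma).\tag{6.6}$$

*A common tolerance.* Let $u^\kappa$ be the random field for grid $\kappa$. On the set $E$ of design points, define
$$\tau(y)^2=4k\sum_\kappa E\{f_{u^\kappa}(y)^2\}.$$
By (6.5), $\|\tau\|_n^2\le4kM$.

*The $k$-point subproblems.* Let $S\subset E$ have at most $k$ points, and put $Z=S\cup\{x\}$. By Lemma 3, choose a grid that respects $Z$. Let $u$ be its random field. By Markov's inequality, the probability that $|f_u(y)|>\tau(y)$ for some $y\in S$ is at most $1/4$.

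At most $(k+1)(J+1)$ cubes meet $Z$. Apply (6.6) to each of them with $z=z_02^{\alpha i(Q)/3}$. The probability that one of them has $|u_Q|_Q^2>z_0^3\,2^{\alpha i(Q)}$ is at most
$$(2D+3)\Big\{\frac{2k+1}{z_0(1-2^{-\alpha/3})}+(k+1)(J+1)\gamma\Big\}.$$
By the definition of $\gamma$, this is at most $1/2$ for a suitable $z_0=z_0(s,d)$.

Some realization of $u$ therefore avoids both events. Apply Lemma 4 to it and use (6.3). We obtain a function $F_S$ with
$$\|F_S\|\le C_1,\qquad \theta(F_S)=a,\qquad |F_S|\le\tau\ \text{ on }S,$$
where $C_1\ge1$ depends only on $s$ and $d$.

*Conclusion.* The tolerance $\tau$ does not depend on $S$. Apply Lemma 1 to the functions $F_S/C_1$ with tolerance $\tau/C_1$, and multiply the result by $C_1$. This gives one function $F$ with
$$\|F\|\le AC_1,\qquad \theta(F)=a,\qquad \|F\|_n\le A(4kM)^{1/2}.$$
Hence $a\le C\omega(x)$, and (4.1) gives $V(x)\le CR(x)$. The remaining assertions follow from Theorem 1. ∎

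### 6.3 Proof of Theorem 4

Put $a=3A\omega(x)$, which is positive. Let $\mathcal W$ be the set of vectors $w$ with at most $k$ nonzero coordinates and with maximum bias over $\mathcal F$ at most $a$. Let
$$\mathcal G=\Big\{\tau\in[0,\infty)^n:\sum_i\tau_i^2/\sigma_i^2\le1\Big\}.$$

Fix $\tau\in\mathcal G$. For a design point $y$ put $\tau'(y)=\min\{\tau_i+\sigma_i/\sqrt n:x_i=y\}$. Then $\tau'>0$ and $\|\tau'\|_n\le2$.

There is a set $S$ of at most $k$ design points such that $\theta(F)\le a$ whenever $\|F\|\le1$ and $|F|\le\tau'$ on $S$. Otherwise, after scaling down, the hypothesis of Lemma 1 would hold with the value $a$. That would give $a\le2A\omega(x)$, which is false.

Give pairs $(F,\zeta)$, with $\zeta\in\mathbb R^S$, the norm $\max\{\|F\|,\max_S|\zeta_y|/\tau'(y)\}$. The functional $(F,F|_S)\mapsto\theta(F)$ has norm at most $a$. By the Hahn–Banach theorem there are numbers $w_y$ such that
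$$\sup_{\|F\|\le1}\Big|\theta(F)-\sum_{y\in S}w_yF(y)\Big|+\sum_{y\in S}|w_y|\tau'(y)\le a.$$
Assign $w_y$ to an index that attains the minimum in $\tau'(y)$. This gives $w\in\mathcal W$ with $\sum_i|w_i|\tau_i\le a$.

Let $\mathcal C$ be the convex hull of the vectors $(|w_1|,\dots,|w_n|)$ with $w\in\mathcal W$. The set $\mathcal G$ is compact and convex, so the minimax theorem gives
$$\inf_{v\in\mathcal C}\Big(\sum_i\sigma_i^2v_i^2\Big)^{1/2}=\inf_{v\in\mathcal C}\max_{\tau\in\mathcal G}\langle v,\tau\rangle=\max_{\tau\in\mathcal G}\inf_{v\in\mathcal C}\langle v,\tau\rangle\le a .$$
Some finite mixture therefore has $\sum_i\sigma_i^2(E|w_i|)^2\le4a^2$. By (4.1), $a^2\le CR(x)$. ∎

### 6.4 Proof of Theorem 5

Constants may now depend on $p$ as well. All points lie in the plane of the first two coordinates. Let $N$ be large, and put
$$e=p(p+1),\qquad h=N^{-1/(2b)},\qquad r=\lceil(N/h)^{2(e+s)}\rceil,\qquad \delta=r^{-1/2}.$$
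For $0\le j<N$, let $t_j=jh/N$ and $z_j=(t_j,t_j^{p+1})$. The $j$th *stroke* is the segment $z_j+\{0\}\times[-\delta,\delta]$. It carries the $2r$ design points $z_j+(0,i\delta/r)$, $-r\le i<r$, with responses $Y_{j,i}$. Take $x=(0,h)$. The sample size is $n=2rN$, so $N\ge cn^\eta$.

*An upper bound for $R(x)$.* Let $\bar Y$ be the mean response on stroke $0$, and put
$$\hat G=\frac1{Nr\delta}\sum_{j=0}^{N-1}\sum_{i=0}^{r-1}(Y_{j,i}-Y_{j,i-r}).$$
The variance of $\hat G$ is $2/N$. Its mean is an average of values of $\partial_2m$ within $Ch$ of the origin, and so equals $\partial_2m(0)+O(h^b)$.

The mean squared error of $\bar Y$ for $m(0)$ is at most $2\delta^2$, and $\delta\le h/N$. Also $m(x)=m(0)+h\,\partial_2m(0)+O(h^{1+b})$. The estimator $\bar Y+h\hat G$ therefore shows that
$$R(x)\le Ch^2/N.\tag{6.7}$$

*A lower bound for (1.3).* Let $w_i=K_iP(x_i)$. If $P$ vanishes on the plane, then $w=0$ and the maximum risk is at least one. Otherwise, normalize the restriction of $P$ to the plane so that its largest absolute coefficient is one. Call a stroke *cut* if $P$ has a zero on it. For a cut stroke, $|P(z_j)|\le C\delta$.

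The polynomial $t\mapsto P(t,t^{p+1})$ has degree at most $e$. It has the same nonzero coefficients as $P$, because distinct monomials give distinct powers of $t$. If $e+1$ strokes were cut, Lagrange's formula would bound all these coefficients by
$$C\delta(N/h)^e\le C(h/N)^s,$$
which is less than one for large $N$. So at most $e$ strokes are cut.

On an uncut stroke $P$ has a constant sign $\epsilon_j$. Let $\chi$ be smooth, compactly supported and equal to one on the ball of radius $2$. Let $\psi$ be smooth, equal to one on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. Put
$$m(y)=c_1\Big[\chi(y)(y_2-y_1^{p+1})-\delta\sum_{j\text{ uncut}}\epsilon_j\,\psi\big(N(y-z_j)/h\big)\Big].$$
The bumps have disjoint supports, and $\delta(N/h)^s\le1$. So $m\in\mathcal F$ for a suitable constant $c_1>0$.

For large $N$, each bump equals one on its own stroke and vanishes on the other strokes and at $x$. Thus $m(x)=c_1h$. On an uncut stroke $\epsilon_jm\le0$, so $w_im(x_i)\le0$ there. On a cut stroke $|m|\le c_1\delta$. Since $r\delta^2=1$, the Cauchy–Schwarz inequality gives
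$$c_1h\le\Big\{m(x)-\sum_iw_im(x_i)\Big\}+c_1\sqrt{2e}\,\Big(\sum_iw_i^2\Big)^{1/2}.$$
The sum of the squared bias and the variance is therefore at least $ch^2$. Comparing this with (6.7) gives a ratio of at least $cN\ge cn^\eta$. ∎
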